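\documentclass[10pt,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\allowdisplaybreaks

\begin{document}

\title{Optimal distributed convex optimization on graphs with a few failing links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the communication complexity of smooth strongly convex distributed optimization when at most $f$ links of the network are down at a time, and an adversary may choose these links anew in every round. Let $\kappa$ be the condition number of the objective, and let $\chi$ bound the condition numbers of the surviving graphs. The optimal dependence on $\chi$ is known to be $\sqrt\chi$ for static networks and $\chi$ for arbitrarily varying ones. We show that for every fixed $f\ge1$ the optimal number of rounds is $\Theta\big(\chi^{(f+1)/(f+2)}\sqrt\kappa\log(1/\eps)\big)$, provided that the number $n$ of agents satisfies $\log n=O(\chi^{1/6})$. In particular, a single moving failure raises the network factor from $\chi^{1/2}$ to $\chi^{2/3}$. If $\chi$ bounds only the condition number of the intact network, and the failures merely leave it connected, the optimal exponent is $1-2^{-(f+1)}$. One deterministic method attains both rates with no knowledge of the topology or of remote failures. The lower bounds hold even for messages of unlimited size and a failure schedule that is known in advance.
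\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} a statistical model is fitted to data held by many machines, the running time is often governed by the number of times that these machines must talk to their neighbors. The links between them are not perfectly reliable. In a large network some link may be out of order at almost every moment, although only a few are out of order at once. Such a network changes all the time, yet it never moves far from the topology it was designed with.

Two extreme cases are well understood. Let $\kappa$ and $\chi$ be the condition numbers of the objective and of the communication graphs. On a static graph, $\Theta(\sqrt{\kappa\chi}\log(1/\eps))$ rounds are necessary and sufficient~\cite{scaman}. On an arbitrary sequence of connected graphs, the answer is $\Theta(\chi\sqrt\kappa\log(1/\eps))$~\cite{adom,kovalev,lilin}.

Rogozin, Uribe, Gasnikov, Malkovsky and Nedi\'c~\cite{rogozin} asked whether the static rate survives network malfunctions. Under a condition on the dual problem, they proved that it does if the graph changes in a small enough fraction of the rounds. Later positive results for deterministic sequences need a connected subgraph that never fails~\cite{metelev1}, or changes that are rare or small in operator norm~\cite{wave}. On the negative side, two edge changes per round destroy acceleration if they may accumulate~\cite{metelev2}. These results do not decide the simplest kind of malfunction, in which one link is down at a time. To our knowledge, the published bounds for that case are just $\sqrt\chi$ from below and $\chi$ from above.

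We consider the problem
\begin{equation}\label{eq:problem}
\varphi(y)=\frac1n\sum_{i=1}^n\varphi_i(y)\longrightarrow\min_{y\in\RR^d},
\end{equation}
where the convex function $\varphi_i$ is known only to agent $i$. The agents are the vertices of a graph $H$. In each round an adversary disables at most $f$ links of $H$, with no restriction on how fast this set moves. This fault model is classical in distributed computing~\cite{santoro,chlebus}.

Our main contribution is the optimal dependence on $\chi$ in this model. For fixed $f\ge1$ and $\log n=O(\chi^{1/6})$, the complexity is $\Theta(\chi^\theta\sqrt\kappa\log(1/\eps))$, where $\theta$ is given in Table~\ref{tab}. One failure already makes the static rate unattainable, but every fixed number of failures still permits a polynomial speedup over methods designed for arbitrary variation.

\begin{table}[ht]
\centering
\caption{The optimal exponent $\theta$. The column $f=0$ is from~\cite{scaman}.}
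\label{tab}
\begin{tabular}{l|cccc|c}
$\chi$ refers to & $f=0$ & $1$ & $2$ & $3$ & general $f$\\ \hline
surviving graphs & $1/2$ & $2/3$ & $3/4$ & $4/5$ & $1-1/(f+2)$\\
intact graph & $1/2$ & $3/4$ & $7/8$ & $15/16$ & $1-2^{-(f+1)}$
\end{tabular}
\end{table}

The exponent $2/3$ can be seen in a small example. Take a path with $b^2$ links, divide it into $b$ equal segments, and bridge each segment by an express link. After any single failure the diameter is $O(b)$, so $\chi=O(b^3)$. If the failed link is always the express link over the advancing information, crossing the network takes about $b^2$ rounds. The main work is to show that no network is worse than this example and its hierarchical versions.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:flooding} bounds the time that information needs to cross the network. Section~\ref{sec:main} gives the algorithm, its rate and the matching lower bounds. Section~\ref{sec:discussion} relates the results to earlier work, and Section~\ref{sec:conclusion} lists what remains open.

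\section{Problem statement}\label{sec:problem}

We describe in turn the objectives, the networks and the methods under consideration.

\subsection{Preliminaries}

The functions $\varphi_i$ are convex and differentiable. Their average $\varphi$ is $\mu$-strongly convex and $L$-smooth, with minimizer $y^*$, and $\kappa=L/\mu$. We call the problem \emph{locally conditioned} if every $\varphi_i$ is itself $\mu$-strongly convex and $L$-smooth. Our upper bounds do not need this property, and our main lower bounds hold even with it.

All methods start from the origin. A point $y$ is an \emph{$\eps$-solution} if $\|y-y^*\|\le\eps\|y^*\|$. Throughout, $n\ge2$, $\kappa\ge9$ and $0<\eps\le1/\kappa$.

\begin{definition}
A connected graph is \emph{$\chi$-conditioned} if its links can be given nonnegative weights $w_{uv}$ whose Laplacian $W$ satisfies $0<\lambda_{\max}(W)\le\chi\lambda_2(W)$. Here $\lambda_2$ is the second smallest eigenvalue.
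\end{definition}

Scale the weights so that $\lambda_{\max}(W)=1$, and put $\Var(x)=\min_c\sum_u(x_u-c)^2$. Then, for every agent $u$ and every $x\in\RR^n$,
\begin{equation}\label{eq:poincare}
\sum_v w_{uv}\le1,\qquad \Var(x)\le\chi\sum_{\{u,v\}}w_{uv}(x_u-x_v)^2 .
\end{equation}

\subsection{Networks with failing links}

\begin{definition}
Let $H=(V,E)$ be an undirected graph on the $n$ agents, and let $f\ge1$. An \emph{$f$-failure model} on $H$ is a nonempty family $\cG$ of connected spanning subgraphs of $H$, each of which lacks at most $f$ links. Every sequence $G_1,G_2,\ldots$ of members of $\cG$ is \emph{admissible}.
\end{definition}

In round $t$, messages travel in both directions along the links of $G_t$. An agent learns which of its own links worked in that round by hearing from the other end.

The condition number of such a network can be measured in two natural ways. The first is the worst case over time, as in~\cite{rogozin,kovalev}. The second uses only the network as designed.

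\begin{assumption}\label{as:surv}
Every graph in $\cG$ is $\chi$-conditioned. In this case we put $\theta=(f+1)/(f+2)$.
\end{assumption}

\begin{assumption}\label{as:intact}
The graph $H$ is $\chi$-conditioned. In this case we put $\theta=1-2^{-(f+1)}$.
\end{assumption}

In Assumption~\ref{as:surv}, different graphs may use unrelated weights.

\begin{definition}
Given a sequence of graphs, the \emph{flood} from $A_0\subseteq V$ consists of the sets $A_t$, where $A_t$ is $A_{t-1}$ together with its neighbors in $G_t$. The \emph{flooding time} $D(\cG)$ is the least $D$ such that $A_D=V$ for every admissible sequence and every one-element set $A_0$.
\end{definition}

\subsection{Distributed first-order methods}

For lower bounds we use the black-box class of~\cite{scaman,kovalev}. The memory of each agent is a linear space of vectors, initially $\{0\}$. Between rounds, agent $i$ may enlarge it any number of times by $\nabla\varphi_i(y)$ or $\nabla\varphi_i^*(y)$, where $y$ is in its memory and $\varphi_i^*$ is the conjugate function. In a round it may acquire the entire memories of its current neighbors. Its output must lie in its memory. As in those papers, the hard objectives are defined on the sequence space $\ell^2$.

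\section{Analysis of flooding on graphs with failing links}\label{sec:flooding}

The following theorem is the main technical result of the paper.

\begin{theorem}\label{th:flood}
Let $\cG$ be an $f$-failure model. Under Assumption~\ref{as:surv},
\[
D(\cG)\le18f\chi^{(f+1)/(f+2)}+3\sqrt\chi\log_2n .
\]
Under Assumption~\ref{as:intact},
\[
D(\cG)\le336f\chi^{1-2^{-(f+1)}}+4\sqrt\chi\log_2n .
\]
\end{theorem}

The term $\sqrt\chi\log n$ is the diameter bound for static graphs~\cite{alon,chung}. Alon and Milman~\cite{alon} prove it by testing~\eqref{eq:poincare} on a function of the distance from a set. We use arrival times in place of distances. The difficulty is that a link may now join agents with very different arrival times. Such a link must have been down for the whole period in between, so during that period the adversary has one failure fewer to spend. This permits an induction on the number of failures left.

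\subsection{Arrival times}

Fix an admissible sequence and a flood from one agent. Let $\tau(u)$ be the first $t$ with $u\in A_t$, and let $\tau_{\max}=\max_u\tau(u)$. It suffices to bound $\tau_{\max}$. Since all $G_t$ are connected, every integer in $[0,\tau_{\max}]$ is the arrival time of some agent.

By an \emph{interval} we mean a set $I=[a,b]\subseteq[0,\tau_{\max}]$ with integer endpoints and length $|I|=b-a\ge2$. Its \emph{mass} is
\[
m(I)=\#\{u:\ a<\tau(u)<b\}.
\]
By the preceding observation,
\begin{equation}\label{eq:mass}
m(I)\ge|I|-1\ge|I|/2 .
\end{equation}
We call $I$ \emph{$M$-balanced} if at least $M$ agents have $\tau\le a$ and at least $M$ agents have $\tau\ge b$. Subintervals inherit this property.

For a link $e=\{u,v\}$ of $H$ with $\tau(u)\le\tau(v)$, put
\[
J_e=[\tau(u),\tau(v)],\qquad I_e=I\cap J_e ,
\]
with $|I_e|=0$ if the intersection is empty. We say that $e$ \emph{spans} $I$ if $I\subseteq J_e$, and that $e$ is \emph{long} for $I$ if $|I_e|\ge2$. If $e$ is long for $I$, then $I_e$ is an interval. It is spanned by $e$ and by every link that spans $I$.

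\begin{lemma}\label{lem:count}
If an integer $t$ is interior to $J_e$, then $e$ is absent from $G_t$. Consequently, at most $f$ links span any interval $I$, and
\begin{equation}\label{eq:count}
\sum_{e\ \mathrm{long}}m(I_e)\le f\,m(I),\qquad \sum_{e\ \mathrm{long}}|I_e|\le2f|I| .
\end{equation}
\end{lemma}

\begin{proof}
If $\tau(u)<t<\tau(v)$, then $u\in A_{t-1}$ and $v\notin A_t$, so $\{u,v\}$ is not in $G_t$. Hence each integer is interior to at most $f$ of the sets $J_e$. Every interval has an interior integer, which gives the bound on spanning links. An agent counted in $m(I_e)$ is counted in $m(I)$, and this happens for at most $f$ links $e$. Counting integers instead of agents gives $\sum_{e\ \mathrm{long}}(|I_e|-1)\le f|I|$. Finally, $|I_e|\le2(|I_e|-1)$ for long links.
\end{proof}

The next lemma applies~\eqref{eq:poincare} to a ramp and to a tent.

\begin{lemma}\label{lem:test}
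Let $G$ be a $\chi$-conditioned spanning subgraph of $H$, and let $I$ be an interval.

1) If $I$ is $M$-balanced, then
\begin{equation}\label{eq:ramp}
M|I|^2\le2\chi\Big(m(I)+\sum_e|I_e|^2\Big),
\end{equation}
where $e$ runs over the links of $G$ that are long for $I$.

2) If $m(I)\le n/2$, then
\begin{equation}\label{eq:tent}
|I|^3\le32\chi\Big(m(I)+\sum_e|I_e|^2\Big),
\end{equation}
where $e$ runs over the links of $G$ that are long for $I$ and do not span $I$.
\end{lemma}

\begin{proof}
Write $I=[a,b]$. Let $\psi:\RR\to\RR$ be $1$-Lipschitz and constant on each side of $I$, and set $x_u=\psi(\tau(u))$. Then $|x_u-x_v|\le|I_e|$ for $e=\{u,v\}$.

If $|I_e|=1$, one end of $I_e$ is interior to $I$, because $|I|\ge2$. That end is $\tau(u)$ or $\tau(v)$, so $e$ is incident to an agent counted in $m(I)$. By~\eqref{eq:poincare}, such links have total weight at most $m(I)$, and every link has weight at most one. Therefore
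\[
\Var(x)\le\chi\Big(m(I)+\sum_{\{u,v\}\in G\ \mathrm{long}}(x_u-x_v)^2\Big).
\]

For part 1, take $\psi(t)=\min\{\max\{t,a\},b\}$. At least $M$ entries of $x$ equal $a$ and at least $M$ equal $b$. Hence $\Var(x)\ge M|I|^2/2$.

For part 2, take $\psi(t)=\max\{0,\min\{t-a,b-t\}\}$. Then $x$ vanishes at both ends of every spanning link. Every integer of $I$ is an arrival time, so
\[
\sum_ux_u^2\ge\sum_{t=a}^b\psi(t)^2\ge\frac{|I|^3-|I|}{12}\ge\frac{|I|^3}{16}.
\]
At most $n/2$ entries of $x$ are nonzero. The Cauchy--Schwarz inequality then gives $\Var(x)\ge\frac12\sum_ux_u^2$.
\end{proof}

We now divide the flood into stages in which the informed set doubles or the uninformed set halves.

\begin{lemma}\label{lem:windows}
The segment $[0,\tau_{\max}]$ is covered by segments with integer endpoints, called \emph{windows}, two for each power of two $M$ with $1\le M\le n/2$. A window $I$ of scale $M$ has $|I|\le M$. If $|I|\ge2$, it is $M$-balanced and $m(I)\le M$. Each integer is interior to at most two windows.
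\end{lemma}

\begin{proof}
Sort the arrival times as $\tau_1\le\dots\le\tau_n$. Consecutive terms differ by at most one. Put $M'=\min\{2M,n+1-M\}$, and take
\[
[\tau_M,\tau_{M'}]\quad\text{and}\quad[\tau_{n+1-M'},\tau_{n+1-M}].
\]
Both index ranges lie in $[M,n+1-M]$ and have length at most $M$. This gives the balance and the bounds on length and mass.

Below the largest scale we have $M'=2M$, so the windows of each kind follow one another without overlap. At the largest scale $4M\ge n+1$, so the two index ranges together cover $[M,n+1-M]$.
\end{proof}

Let $T_M$ be the larger of the lengths of the two windows of scale $M$. There are at most $\log_2n$ scales, and
\begin{equation}\label{eq:sum}
\tau_{\max}\le2\sum_MT_M,\qquad T_M\le M .
\end{equation}

\subsection{Well-conditioned surviving graphs}

The mass may be spread very unevenly over an interval. We therefore run the induction on the ratio $|I|^2/m(I)$, which behaves like an electrical resistance.

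\begin{lemma}\label{lem:surv}
Let Assumption~\ref{as:surv} hold, let $0\le k\le f$, and put $R=2\chi/M$. If an $M$-balanced interval $I$ is spanned by at least $f-k$ links, then
\[
|I|^2\le\rho_k\,m(I),\qquad\text{where }\ \rho_k=R\sum_{j=0}^k(fR)^j .
\]
\end{lemma}

\begin{proof}
We use induction on $k$. Choose an integer $t$ interior to $I$ and apply~\eqref{eq:ramp} to the graph $G_t$. By Lemma~\ref{lem:count}, this graph contains no link that spans $I$. So if a link $e$ of $G_t$ is long for $I$, the $M$-balanced interval $I_e$ is spanned by at least $f-k+1$ links.

For $k=0$ there can be no such $e$, and~\eqref{eq:ramp} reads $|I|^2\le R\,m(I)$. For $k\ge1$, the induction hypothesis and~\eqref{eq:count} give
\begin{align*}
|I|^2&\le R\Big(m(I)+\rho_{k-1}\sum_em(I_e)\Big)\\
&\le R(1+f\rho_{k-1})\,m(I)=\rho_k\,m(I).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:flood} under Assumption~\ref{as:surv}]
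Apply Lemma~\ref{lem:surv} with $k=f$ to the windows of scale $M$. This gives
\[
T_M\le\sqrt{M\rho_f}\le\sqrt{2\chi}\,\sum_{j=0}^f\Big(\frac{2f\chi}{M}\Big)^{j/2}.
\]
The bound holds trivially if $T_M\le1$.

Put $M_0=2f\chi^\theta$. Since $T_M\le M$, the scales $M\le M_0$ contribute at most $2M_0$ to $\sum_MT_M$. For the remaining scales and $1\le j\le f$, a geometric series gives
\[
\sum_{M>M_0}\Big(\frac{2f\chi}{M}\Big)^{j/2}\le\frac{\chi^{j/(2f+4)}}{1-2^{-1/2}}\le3.5\,\chi^{\theta-1/2},
\]
because $f/(2f+4)=\theta-1/2$. The terms with $j=0$ contribute at most $\sqrt{2\chi}\log_2n$. Hence $\sum_MT_M\le9f\chi^\theta+\sqrt{2\chi}\log_2n$, and~\eqref{eq:sum} gives the result.
\end{proof}

\subsection{Well-conditioned intact graph}

Under Assumption~\ref{as:intact} we cannot pass to a graph in which the spanning links are absent. We use the tent instead, since these links do not contribute to its energy.

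\begin{lemma}\label{lem:intact}
Let Assumption~\ref{as:intact} hold, and let $0\le k\le f$. If an interval $I$ with $m(I)\le n/2$ is spanned by at least $f-k$ links, then
\[
|I|^3\le\sigma_k\,m(I),\qquad\text{where }\ \sigma_k=(96f)^2\chi^{2-2^{-k}} .
\]
\end{lemma}

\begin{proof}
Apply~\eqref{eq:tent} to $H$. For every link $e$ in the sum, $I_e$ is spanned by at least $f-k+1$ links. If $k=0$, the sum is empty, and the claim follows from $32\chi\le\sigma_0$. If $k\ge1$, the Cauchy--Schwarz inequality, the induction hypothesis and~\eqref{eq:count} give
\begin{align}
\sum_e|I_e|^2&\le\Big(\sum_e|I_e|\Big)^{1/2}\Big(\sum_e|I_e|^3\Big)^{1/2}\nonumber\\
&\le f\sqrt{2\sigma_{k-1}\,|I|\,m(I)} .\label{eq:cs}
\end{align}
By~\eqref{eq:mass}, this is at most $2f\sqrt{\sigma_{k-1}}\,m(I)$. Thus
\[
|I|^3\le96f\chi\sqrt{\sigma_{k-1}}\,m(I)=\sigma_k\,m(I).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:flood} under Assumption~\ref{as:intact}]
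Let $I$ be a window of scale $M$ and length $T\ge2$. If $e$ is long for $I$, then $I_e$ has mass at most $M\le n/2$ and is spanned by $e$. So Lemma~\ref{lem:intact} applies to $I_e$ with $k=f-1$. We apply~\eqref{eq:ramp} to $H$ and estimate the sum as in~\eqref{eq:cs}:
\[
MT^2\le2\chi\big(M+f\sqrt{2\sigma_{f-1}TM}\big).
\]
One of the two terms on the right is at least half of the left side. Hence either $T\le2\sqrt\chi$, or
\[
T^3\le\frac{32f^2\chi^2\sigma_{f-1}}{M}\le\frac{M_0^4}{M},\qquad M_0=24f\chi^\theta .
\]
Here we used $4-2^{1-f}=4\theta$ and $32\cdot96^2\le24^4$. In all cases,
\[
T_M\le2\sqrt\chi+M_0(M_0/M)^{1/3}.
\]
Use this for $M>M_0$, and use $T_M\le M$ for $M\le M_0$. Since $(1-2^{-1/3})^{-1}<5$, we obtain $\sum_MT_M\le7M_0+2\sqrt\chi\log_2n$. Now apply~\eqref{eq:sum}.
\end{proof}

\section{An optimal method for distributed optimization over graphs with failing links}\label{sec:main}

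Flooding all local gradients would require messages of $n$ vectors. We first show that their sum can be computed in three flooding times with short messages. We then state the main results and prove the lower bounds.

\subsection{Exact summation}

The agents have distinct identifiers and know an integer $D\ge D(\cG)$. They begin by building a tree. For $D$ rounds, each agent sends the smallest identifier it has seen. The overall minimum spreads as a flood, and its owner becomes the root. Every other agent takes as its parent a neighbor from which it first received that minimum. The result is a spanning tree of $H$ of depth at most $D$.

The tree is never repaired, although its links may fail for arbitrarily long periods. Algorithm~\ref{alg:sum} pushes partial sums towards the root for a fixed time, and then floods whichever ones remain.

\begin{algorithm}[ht]
\caption{Summation with failing links}
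\label{alg:sum}
\begin{algorithmic}[1]
\REQUIRE Each agent $i$ holds a packet containing $g_i\in\RR^d$.
\FOR{$2D$ rounds}
\STATE Each non-root agent that holds a packet passes it to its parent if that link works, and keeps it otherwise.
\STATE Packets at the same agent are replaced by their sum.
\ENDFOR
\STATE Each remaining packet is tagged with its holder's identifier.
\FOR{$D$ rounds}
\STATE Each agent sends copies of all tagged packets it knows to its neighbors.
\ENDFOR
\STATE Each agent returns the sum of the distinct tagged packets.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sum}
For every admissible sequence, all agents return $\sum_ig_i$. At most $2f$ packets are tagged, so no message contains more than $2f$ vectors.
\end{lemma}

\begin{proof}
The first loop preserves the sum of the packets. The second loop delivers every tagged packet to every agent. This proves correctness.

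Suppose that $k$ packets are away from the root after the first loop. Choose one original packet that went into each of them, and follow its position through the mergers. It moved at most $D-1$ times, so a failed link blocked it in at least $D+1$ rounds. The $k$ chosen packets never merged with one another. In every round they were therefore at different agents, which have different parent links. Hence $k(D+1)\le2Df$, and $k\le2f-1$. The root holds one more packet.
\end{proof}

\begin{remark}\label{rem:one}
One vector per message is enough. Replace the second loop by $2f$ phases of $D$ rounds. In each phase, every agent sends the packet with the smallest tag among those it knows that were not delivered in an earlier phase. The smallest undelivered tag spreads as a flood, so at the end of the phase all agents hold that packet and mark it as delivered. The summation then takes $(2f+2)D$ rounds.
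\end{remark}

\subsection{Algorithm and main results}

With exact sums, all agents can run identical copies of Nesterov's method.

\begin{algorithm}[ht]
\caption{Nesterov's method with failing links}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Agent $i$ holds $\varphi_i$ and the numbers $n,L,\mu,D,K$.
\STATE Build the tree, and set $x_0=y_0=0$.
\FOR{$k=0,\ldots,K-1$}
\STATE Compute $g=\sum_i\nabla\varphi_i(x_k)$ by Algorithm~\ref{alg:sum}.
\STATE $y_{k+1}=x_k-g/(nL)$
\STATE $x_{k+1}=y_{k+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(y_{k+1}-y_k)$
\ENDFOR
\STATE Return $y_K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let an $f$-failure model satisfy Assumption~\ref{as:surv} or~\ref{as:intact}, and let $\theta$ be the corresponding exponent. Let $D$ be the bound of Theorem~\ref{th:flood}, rounded up, and let $K=\lceil\sqrt\kappa\ln((\kappa+1)/\eps^2)\rceil$. For every admissible sequence, Algorithm~\ref{alg:main} gives all agents the same $\eps$-solution after
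\[
O\Big(\big(f\chi^\theta+\sqrt\chi\log n\big)\sqrt\kappa\log\frac1\eps\Big)
\]
rounds and $O(\sqrt\kappa\log(1/\eps))$ gradient evaluations per agent. The implied constants are absolute.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:flood} and Lemma~\ref{lem:sum}, every agent computes the exact iterates of Nesterov's method for $\varphi$. They satisfy~\cite{nesterov}
\[
\varphi(y_K)-\varphi(y^*)\le\frac{L+\mu}{2}\Big(1-\frac1{\sqrt\kappa}\Big)^K\|y^*\|^2 .
\]
Strong convexity gives $\|y_K-y^*\|^2\le(\kappa+1)e^{-K/\sqrt\kappa}\|y^*\|^2\le\eps^2\|y^*\|^2$. The number of rounds is $(3K+1)D$. Since $\eps\le1/\kappa$, we have $K=O(\sqrt\kappa\log(1/\eps))$.
\end{proof}

\begin{theorem}\label{th:lower}
Fix either Assumption~\ref{as:surv} or Assumption~\ref{as:intact}, with its exponent $\theta$, and let $\chi^\theta\ge512(f+1)^3$. There is a graph $H$ with at most $\chi$ agents such that the family of \emph{all} subgraphs obtained by deleting at most $f$ links is an $f$-failure model satisfying the assumption, with unit weights. There are also a periodic admissible sequence and a locally conditioned quadratic problem on which every first-order method needs at least
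\[
\frac{\chi^\theta}{3072(f+1)^3}\,\sqrt\kappa\ln\frac1\eps
\]
rounds before any agent holds an $\eps$-solution.
\end{theorem}

Under both assumptions $\theta\ge2/3$, so the term $\sqrt\chi\log n$ is $O(\chi^\theta)$ when $\log n=O(\chi^{1/6})$. The graphs of Theorem~\ref{th:lower} are in this range. We obtain the following.

\begin{corollary}\label{cor:main}
For fixed $f\ge1$ and networks with $\log n=O(\chi^{1/6})$, the optimal worst-case number of rounds is $\Theta(\chi^\theta\sqrt\kappa\log(1/\eps))$ as $\chi\to\infty$. By Remark~\ref{rem:one}, it is attained with one vector per message.
\end{corollary}

\subsection{Lower bounds}

The first lemma turns a slow flood into a hard problem. It is the standard splitting of Nesterov's worst-case quadratic~\cite{nesterov,arjevani,scaman,kovalev}, and it is proved in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
Let $U,U'\subseteq V$ be nonempty, and let $G_1,\ldots,G_T\in\cG$ with $T\ge1$. Suppose that the flood from $U$ along these graphs does not reach $U'$. Let the network run through the list forwards, then backwards, and so on. Then there is a quadratic problem on which every first-order method needs at least $\frac16T\sqrt\kappa\ln(1/\eps)$ rounds before any agent holds an $\eps$-solution. If $|U|,|U'|\ge n/4$, the problem is locally conditioned.
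\end{lemma}

This already shows that the method is optimal for each failure model separately.

\begin{corollary}\label{cor:each}
Let $\cG$ be any failure model with $D(\cG)\ge2$. Over all problems whose average has condition number at most $\kappa$, the optimal number of rounds is $\Theta(D(\cG)\sqrt\kappa\log(1/\eps))$, with absolute constants. It is attained by Algorithm~\ref{alg:main} with $D=D(\cG)$.
\end{corollary}

\begin{proof}
The algorithm uses $(3K+1)D(\cG)$ rounds. Conversely, some flood from one agent misses another agent after $D(\cG)-1$ rounds. Apply Lemma~\ref{lem:chain} to these two agents.
\end{proof}

The hard networks are deterministic skip lists~\cite{pugh} on a thickened path. Choose powers of two
\[
1=h_0\le h_1\le\dots\le h_{f+1}=N,\qquad N\ge4(f+1),
\]
and put $b_i=h_{i+1}/h_i$ and $b=\max_ib_i$. The agents are $0,1,\ldots,N$. For $0\le i\le f$, consecutive multiples of $h_i$ are joined by a link of \emph{level} $i$. In addition, $u$ and $v$ are joined whenever $0<|u-v|\le f+1$. Repeated links are counted once. Call the resulting graph $H$, and call its links of length greater than $f+1$ \emph{express} links.

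\begin{lemma}\label{lem:skip}
With unit weights, $H$ has the following properties.
\begin{enumerate}
\item After any $f$ or fewer links are deleted, it is connected and has condition number at most $16(f+1)^2Nb$.
\item Its own condition number is at most $8(f+1)^2\max_ib_ih_{i+1}$.
\item There are sets $U,U'$ of at least $n/4$ agents each, and a list of $T\ge N/(4(f+1))$ subgraphs, along which the flood from $U$ does not reach $U'$. Each subgraph is obtained by deleting at most $f$ express links.
\end{enumerate}
\end{lemma}

\begin{proof}
All degrees are at most $4f+2$. So the Laplacian of every subgraph has $\lambda_{\max}\le8(f+1)$.

For an agent $u$ and $i\le f$, let $u_i$ be $u$ rounded down to a multiple of $h_i$, and let $u_{f+1}=0$. One can go from $u_i$ to $u_{i+1}$ along at most $b_i$ links of level $i$. Together these pieces form a decreasing path from $u$ to $0$ with at most $(f+1)b$ links.

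1) As long as this path contains a deleted link of length greater than one, replace that link by at most $b$ links of the next smaller length among the $h_i$. The path remains decreasing, so each deleted link is met at most once. Next, a unit link lies in a clique of $f+2$ consecutive agents, and so has $f$ link-disjoint detours of length two. If it is deleted, one of these detours survives, and we use it. At most $f$ replacements are made in total. Hence every agent is within distance $(2f+1)b$ of agent $0$.

Let $W$ be the Laplacian of the surviving graph. The Cauchy--Schwarz inequality along shortest paths gives
\[
\Var(x)\le\sum_{u=1}^N(x_u-x_0)^2\le N(2f+1)b\;x^\top Wx .
\]
Together with the bound on $\lambda_{\max}$, this proves part 1.

2) We have $(x_u-x_0)^2\le(f+1)\sum_i(x_{u_i}-x_{u_{i+1}})^2$. The $i$-th term of the sum is at most $b_i$ times the sum of the squared differences along the $i$-th piece. A link of level $i$ lies on the $i$-th piece of at most $h_{i+1}$ agents. Pieces with $i<f$ and $b_i=1$ are empty, and the remaining levels have different lengths. So each link is used at only one level. Summing over $u$, with $W$ now the Laplacian of $H$, we get
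\[
\Var(x)\le(f+1)\max_i(b_ih_{i+1})\;x^\top Wx .
\]

3) Let $U=\{0,\ldots,N/4\}$, $U'=\{3N/4,\ldots,N\}$ and $p_t=N/4+t(f+1)$. Obtain $G_t$ by deleting the express links $\{u,v\}$ with $u\le p_{t-1}<v$. There is at most one of them on each of the levels $1,\ldots,f$. By induction, the flood from $U$ satisfies $A_t\subseteq\{0,\ldots,p_t\}$. Take $T=\lceil N/(2f+2)\rceil-1$. Then $p_T<3N/4$, and $T\ge N/(4f+4)$ because $N\ge4(f+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $X=\chi/(32(f+1)^2)\ge1$. In each case we choose the lengths so that the assumption holds and $X^\theta/4\le N\le X$.

For Assumption~\ref{as:surv}, let $s$ be a power of two with $1\le s\le X^{f/(f+2)}$. Let $h_1$ be the largest power of two not exceeding $\sqrt{X/s}$. Let $b_1,\ldots,b_f$ be powers of two with product $s$ that are as equal as possible. Each of them is at most $2s^{1/f}\le2\sqrt{X/s}$. Thus $N=sh_1$ satisfies
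\begin{equation}\label{eq:choice}
\tfrac12\sqrt{sX}\le N\le\sqrt{sX},\qquad Nb\le2X .
\end{equation}
The bound in part 1 of Lemma~\ref{lem:skip} is then at most $\chi$. The largest permitted $s$ gives $N\ge X^\theta/4$.

For Assumption~\ref{as:intact}, let $h_{i+1}$ be the largest power of two not exceeding $\sqrt{Xh_i}$. By induction, $h_i\le h_{i+1}\le X$ and $h_i\ge\frac14X^{1-2^{-i}}$. In particular $N\ge X^\theta/4$. Moreover $b_ih_{i+1}=h_{i+1}^2/h_i\le X$, so the bound in part 2 is at most $\chi$. Part 1 provides connectivity.

In both cases
\[
N\ge\frac{\chi^\theta}{128(f+1)^2}\ge4(f+1),
\]
as the construction requires, and $n=N+1\le\chi$. Part 3 gives $T\ge\chi^\theta/(512(f+1)^3)$. Lemma~\ref{lem:chain} completes the proof.
\end{proof}

\section{Discussion and comparison to other methods}\label{sec:discussion}

In this section $\chi$ is as in Assumption~\ref{as:surv}. We compare the factors that multiply $\sqrt\kappa\log(1/\eps)$.

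\subsection{Relation to ADOM and accelerated gradient tracking}

The methods of~\cite{adom,kovalev,lilin} have network factor $\chi$, whatever the number of failures.
\begin{itemize}
\item For fixed $f$ and $\log n=O(\chi^{1/6})$, Theorem~\ref{th:upper} improves on this by $\chi^{1/(f+2)}$. It also depends only on the condition number of the average function.
\item For $f=\lceil\log_2\chi\rceil$, Theorem~\ref{th:lower} gives $\Omega(\chi/\log^3\chi)$. So logarithmically many simultaneous failures are almost as harmful as arbitrary variation.
\item Those methods only multiply by gossip matrices, and their bounds do not involve $n$. Algorithm~\ref{alg:main} uses identifiers and a tree.
\end{itemize}

\subsection{Relation to slowly time-varying networks}

The static rate is obtained in~\cite{rogozin} when the fraction $\alpha$ of rounds with a change is $O(1/(\sqrt{\kappa\chi}\log(\kappa\chi)))$, and the necessity of this condition is left open there. The WAVE method~\cite{wave} has network factor $\sqrt\chi+\chi/P$ when changes are detected and at least $P$ rounds apart. Theorem~\ref{th:upper} needs no restriction of this kind. Our construction also shows that the static rate requires $\alpha=O(\chi^{-1/2})$ in general, even if only one link is down at a time.

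\begin{proposition}\label{prop:slow}
Let $\chi^{1/3}\le P\le\sqrt\chi/100$. There is a $1$-failure model satisfying Assumption~\ref{as:surv}, with an admissible sequence whose changes are at least $P$ rounds apart, on which some locally conditioned problem requires $\Omega((\chi/P)\sqrt\kappa\log(1/\eps))$ rounds.
\end{proposition}

The proof is in Appendix~\ref{app:slow}.

Metelev et al.~\cite{metelev1} restrict the number of edges that change between consecutive rounds. For $12(k-1)$ changes they prove a lower bound with factor $\chi^{k/(k+1)}$, which has the same form as ours. In their model this exponent is not the final answer, since two changes per round already force the factor $\chi$~\cite{metelev2}. Theorem~\ref{th:upper} shows that the linear bound depends on the changes accumulating over time.

\subsection{Relation to networks with a reliable part}

Acceleration is known to be possible when the links that never fail form a well-conditioned connected graph~\cite{metelev1}. Our analysis also applies when they do not connect the network, provided that the unreliable links are few.

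\begin{proposition}\label{prop:fixed}
Let Assumption~\ref{as:surv} hold, and suppose that all failures occur within a fixed set of $r$ links, where $2\le r\le\chi$. Then
\[
D(\cG)=O\big(\sqrt{r\chi\log n}+\sqrt\chi\log n\big),
\]
and Algorithm~\ref{alg:main} attains this network factor. Conversely, for fixed $f$ and large $\chi$, some such $f$-failure model forces the factor $\Omega(\min\{\sqrt{r\chi},\chi^{(f+1)/(f+2)}\})$ on a locally conditioned problem.
\end{proposition}

The proof is in Appendix~\ref{app:fixed}. Thus a bounded set of unreliable links costs at most a logarithmic factor, however fast they switch. The polynomial loss in Table~\ref{tab} comes from failures that move.

\subsection{Relation to broadcasting with dynamic faults}

Chlebus, Diks and Pelc~\cite{chlebus} studied flooding with $f$ moving link failures in an $(f+1)$-edge-connected graph of diameter $\Delta$. For fixed $f$ they proved the bound $O(\Delta^{f+1})$ and showed that its order cannot be improved. Our hard networks display the same phenomenon, and we do not claim it as new.

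Their bound does not give acceleration, however. Substituting $\Delta=O(\sqrt\chi\log n)$ yields $O(\chi\log^2n)$ already for $f=1$. Theorem~\ref{th:flood} gains by comparing the number of agents on each side of a slow stretch of the flood with the conductance of the few links that jump over it.

\section{Conclusions and future work}\label{sec:conclusion}

With $f$ links down at a time, the optimal network factor is $\chi^{(f+1)/(f+2)}$ in terms of the surviving graphs and $\chi^{1-2^{-(f+1)}}$ in terms of the intact graph. Both are attained by Nesterov's method combined with a summation routine that tolerates failures.

Two gaps remain. First, our upper and lower bounds differ by a factor $O(f^4)$, so the exact order is open when $f$ grows with $\chi$. Second, the term $\sqrt\chi\log n$ dominates the upper bound on extremely large networks. For locally conditioned problems without failures, Chebyshev acceleration avoids the logarithm~\cite{scaman}. We do not know whether it can also be avoided when $f\ge1$.

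\appendices

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

By scaling we may take $\mu=1$ and $L=\kappa$. Let $\beta=(\kappa-1)/8$, so that $\beta\ge\kappa/9\ge1$. For $y=(y_1,y_2,\ldots)\in\ell^2$, write $y_0=1$ and put
\[
Q(y)=\!\!\sum_{k\ge0\ \mathrm{even}}\!\!(y_k-y_{k+1})^2,\quad
Q'(y)=\!\sum_{k\ \mathrm{odd}}(y_k-y_{k+1})^2 .
\]
The sets $U$ and $U'$ are disjoint. Define
\[
\varphi_i(y)=\tfrac12\|y\|^2+
\begin{cases}
\frac{\beta n}{2|U|}\,Q(y),& i\in U,\\[2pt]
\frac{\beta n}{2|U'|}\,Q'(y),& i\in U',\\[2pt]
0,&\text{otherwise.}
\end{cases}
\]
The average $\varphi=\frac12\|y\|^2+\frac\beta2(Q+Q')$ is $1$-strongly convex and $(1+4\beta)$-smooth. The terms of $Q$ involve disjoint coordinates, and so do those of $Q'$. Hence, if $|U|,|U'|\ge n/4$, every $\varphi_i$ is $1$-strongly convex and smooth with constant $1+8\beta=\kappa$.

The optimality conditions are $y_k+\beta(2y_k-y_{k-1}-y_{k+1})=0$ for $k\ge1$. Thus $y_k^*=q^k$, where $q\in(0,1)$ solves $q+q^{-1}-2=1/\beta$. This says that $2\sinh(\frac12\ln\frac1q)=\beta^{-1/2}$, so $\ln(1/q)\le\beta^{-1/2}$.

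Let $S_k$ be the space of sequences supported on the first $k$ coordinates. The block structure of $\varphi_i$ shows that $\nabla\varphi_i$ and $\nabla\varphi_i^*$ map $S_k$ into itself, with two exceptions: $k$ is even and $i\in U$, or $k$ is odd and $i\in U'$. In those cases they map $S_k$ into $S_{k+1}$.

Call each pass through the list a \emph{sweep}. During an odd sweep, no chain of messages leads from $U$ to $U'$. Since the links are undirected, no chain leads from $U'$ to $U$ during an even sweep. We claim that all memories lie in $S_j$ up to the end of sweep $j$, including the local steps that follow its last round.

Suppose that they lie in $S_{j-1}$ beforehand, as they do for $j=1$, and let $j$ be odd. Only agents of $U$ can leave $S_{j-1}$ by local steps. No information from them reaches $U'$ during the sweep, so the memories in $U'$ stay in $S_{j-1}$. Only agents of $U'$ could leave $S_j$, so the claim follows. For even $j$, exchange $U$ and $U'$.

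After $t$ rounds, every output $y$ therefore lies in $S_k$ for some $k\le t/T+1$. Hence
\[
\|y-y^*\|\ge q^k\|y^*\|\ge e^{-(t/T+1)/\sqrt\beta}\,\|y^*\| .
\]
An $\eps$-solution requires $t\ge T(\sqrt\beta\ln(1/\eps)-1)$. Since $\sqrt\beta\ln(1/\eps)\ge\ln9>2$ and $\sqrt\beta\ge\sqrt\kappa/3$, this gives $t\ge\frac16T\sqrt\kappa\ln(1/\eps)$. \qed

\section{Proof of Proposition~\ref{prop:slow}}\label{app:slow}

Use Lemma~\ref{lem:skip} with $f=1$, and put $X=\chi/128$. Let $h_1$ be the power of two in $[2P,4P)$, let $s$ be the largest power of two not exceeding $X/h_1^2$, and let $N=sh_1$. The hypotheses on $P$ give $4\le s\le h_1$. Hence $b=h_1$ and $Nb\le X$, so Assumption~\ref{as:surv} holds. Also $N\ge X/(2h_1)$, so $T=N/4-1=\Omega(\chi/P)$.

In part 3 of the lemma, the failed link is determined by $\lfloor p_{t-1}/h_1\rfloor$. The point $p_0=N/4$ is a multiple of $h_1$, and $p_t$ advances by two per round. So each graph of the list lasts $h_1/2\ge P$ rounds, except for the last, which lasts $h_1/2-1$ rounds. That one is repeated when the list is reversed, for a total of $h_1-2\ge P$ rounds. Now apply Lemma~\ref{lem:chain}. \qed

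\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

Fix a flood, and mark the arrival times of the endpoints of the $r$ unreliable links. Let $I$ be a window of scale $M$ with $|I|\ge2$ and with $r_I$ marks in its interior. The marks cut it into $r_I+1$ pieces.

Let $I'$ be a piece of length at least two. A link that is long for $I'$ is down in some round, so it is unreliable. Neither of its arrival times is interior to $I'$, so it spans $I'$. It is therefore absent from $G_t$ for every integer $t$ interior to $I'$. Applying~\eqref{eq:ramp} to such a graph gives $|I'|^2\le2\chi\,m(I')/M$.

The masses of the pieces add up to at most $M$. The Cauchy--Schwarz inequality gives
\[
|I|\le(r_I+1)+\sqrt{2\chi(r_I+1)},
\]
where the first term accounts for pieces of length one. This also holds for windows of length at most one, with $r_I=0$. By Lemma~\ref{lem:windows}, there are at most $2\log_2n$ windows and $\sum_Ir_I\le4r$. A second use of the Cauchy--Schwarz inequality yields
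\[
\tau_{\max}=O\Big(r+\log n+\sqrt{\chi(r+\log n)\log n}\Big).
\]
Since $r\le\chi$, this is the stated bound. Algorithm~\ref{alg:main}, run with this bound as $D$, takes $(3K+1)D$ rounds.

For the converse, use the first construction in the proof of Theorem~\ref{th:lower}. Take for $s$ the largest power of two not exceeding $\min\{r/2,X^{f/(f+2)}\}$, and allow only express links to fail. The lengths of the express levels are powers of two and at least $h_1$, so there are at most $2N/h_1=2s\le r$ express links. By~\eqref{eq:choice}, $N\ge\frac12\sqrt{sX}$, which exceeds $4(f+1)$ for large $\chi$. Lemmas~\ref{lem:skip} and~\ref{lem:chain} give the claim. \qed

\end{document}
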